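# A tilted modified BFGS method: Q-superlinear convergence at nondegenerate minimizers without continuity of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biglari, Hassan and Leong proved local superlinear convergence of a BFGS method whose secant equation uses function values. Their theorem needs a Lipschitz Hessian and an accurate initial matrix. We keep their update formula and add an adaptive tilt of the search direction, with rules for skipping and resetting. The new method stores one matrix and uses $O(n^2)$ operations per iteration. Suppose that it converges to a minimizer at which the gradient has a positive definite derivative; second derivatives need not exist elsewhere. Then the convergence is Q-superlinear, one function and gradient evaluation per iteration eventually suffices, and the matrices tend to the inverse Hessian unless the run terminates. For a Lipschitz Hessian, $n\ge2$ and a suitable parameter, the Q-order is $1+1/(2n+1)$. We also find the exact smoothness condition under which the original theorem holds, without the tilt, for all admissible correction vectors.

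*Keywords:* Modified quasi-Newton equation; BFGS update; Superlinear convergence; Q-order; Modulus of continuity

## 1. Introduction

Our subject is the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f$ has a continuous gradient $g$. The Hessian, where it exists, is written $G$. Norms are Euclidean or spectral unless marked otherwise.

A quasi-Newton (QN) method maintains a symmetric positive definite (SPD) matrix $H_k=B_k^{-1}$ and sets $x_{k+1}=x_k+\alpha_kp_k$, normally with $p_k=-H_kg_k$. The steplength obeys the Wolfe conditions

$$f(x_k+\alpha_kp_k)\le f_k+c_1\alpha_kg_k^Tp_k,\qquad g(x_k+\alpha_kp_k)^Tp_k\ge c_2g_k^Tp_k, \tag{1}$$

with $0<c_1<1/2$ and $c_1<c_2<1$. We take $\alpha_k=1$ whenever this value satisfies (1).

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Function values enter through the modified QN equation

$$B_{k+1}s_k=\widetilde y_k,\qquad \widetilde y_k=y_k+\frac{\phi_k}{s_k^Tu_k}u_k, \tag{2}$$

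where, for fixed $\tau\in\mathbb R$ and $\eta\in(0,1)$,

$$\phi_k=\max\{\tau\psi_k,\ (\eta-1)s_k^Ty_k\},\qquad \psi_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k .$$

We call $u_k\neq0$ *admissible* if $u_k=y_k$ or $|s_k^Tu_k|\ge\mu\|s_k\|\|u_k\|$, with $\mu>0$ fixed. The BFGS update is

$$B_{k+1}=U(B_k,s_k,\widetilde y_k),\qquad U(B,s,z)=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz}. \tag{3}$$

Ordinary BFGS has $\tau=0$. The value $\tau=1$ is used by Wei et al. [2], and $\tau=3$ by Zhang et al. [3,4]; see also [5]. Biglari, Hassan and Leong [1] obtained $\tau=2$ from a fourth order tensor model, and their algorithm MBFGS-T takes $u_k=y_k$. Their main result [1, Theorem 9] concerns a minimizer $x^*$ near which $G$ is Lipschitz continuous and at which $G_*=G(x^*)$ is positive definite. It gives Q-superlinear convergence of the unit-step method if $(x_0,H_0)$ is close to $(x^*,G_*^{-1})$.

Other work bears on this theorem in three ways.

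*Smoothness.* The standard proofs of Q-superlinear convergence, such as [6], add up the errors of all secant pairs and so require a rate of continuity of $G$. The weakest such hypothesis we know in the literature is the square-Dini condition, which An [8] uses for a BFGS correction of a difference-of-convex iteration. Griewank [7] needs only strict differentiability of $g$ at $x^*$, but obtains R-superlinear convergence.

*The matrices.* For a Lipschitz Hessian the BFGS matrices converge, though not necessarily to $G_*$ [9]. Convergence of QN matrices to $G_*$ has been obtained by assuming uniformly independent steps [10,11], or by using extra Hessian information [12,13].

*The rate.* Error bounds of the form $(C/k)^{k/2}$ are known for BFGS with a Lipschitz Hessian [14,15]. The Q-order can equal one even with exact line searches on a $C^\infty$ strongly convex function [16]. Doubly exponential convergence with specially selected curvature pairs is reported in [17].

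Our aim is to remove the smoothness hypothesis and to strengthen the conclusion, without extra evaluations near the solution. For every $\tau$ and all admissible $u_k$, the algorithm given below has the following properties.

* If a nonterminating run converges to a stationary point at which $g$ has an SPD derivative $G_*$, then it converges Q-superlinearly and $H_k\to G_*^{-1}$. Nothing is assumed about $H_0$ or about independence of the steps (Theorem 6).
* If the Hessian is also Lipschitz and $n\geq 2$, a fixed choice of parameter gives Q-order exactly $1+1/(2n+1)$ (Theorem 7).
* Convergence holds from every start for strongly convex functions with a Lipschitz gradient. It also holds, with unit steps only, from pairs close to $(x^*,G_*^{-1})$ (Theorems 3 and 6).

We know of no earlier BFGS-type method with one gradient per iteration that has the first property. The second is a one-step estimate. It is not a record for the R-order, since multipoint secant methods do better when their steps stay in general position [18].

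Some change in the method is needed. Theorem 8 identifies the moduli of continuity for which [1, Theorem 9] remains true for all admissible $u_k$, and continuity of the Hessian alone is not enough.

Section 2 derives the new direction, and Section 3 gives its properties and the algorithm. Global and local convergence are treated in Sections 4 and 5. Section 6 concerns the method without the tilt, and Section 7 concludes.

## 2. Derivation of the new search direction

A secant pair measures curvature along $s_k$ only. In a superlinear iteration $s_k$ must point almost exactly at $x^*$, so it cannot be turned to measure other directions. However, a small deliberate error in $s_k$ determines the direction of the *next* step, provided that it dominates all other errors.

Write $H_k=Z_kZ_k^T$, and let $e_1,\dots,e_n$ be the coordinate vectors. Given an index $i_k$ and a tilt $\varepsilon_k$, put

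$$h_k=Z_k^Tg_k,\qquad w_k=-h_k+\varepsilon_k\|h_k\|e_{i_k},\qquad p_k=Z_kw_k. \tag{4}$$

The usual direction corresponds to $\varepsilon_k=0$. We require $\varepsilon_k\le\bar\varepsilon$, where

$$0<\bar\varepsilon<\min\{1-2c_1,\ c_2,\ 1/(6\sqrt n)\}. \tag{5}$$

For a unit step, the quadratic model predicts $Z_k^Tg_{k+1}=\varepsilon_k\|h_k\|e_{i_k}$. The relative error of this prediction is

$$\nu_k=\frac{\big\|Z_k^Tg_{k+1}-\varepsilon_k\|h_k\|e_{i_k}\big\|}{\|h_k\|}. \tag{6}$$

Iteration $k$ is a *hit* if $\nu_k\le\varepsilon_k^2$, and a *miss* otherwise. A miss is *coarse* if $\nu_k>\bar\varepsilon^2$. The iteration after a hit is called a *follow-up*.

After a hit, the next step is nearly parallel to column $i_k$ of $Z_k$, so we pass to the next column and reduce the tilt. A miss shows that the other errors were too large, so we increase the tilt and try again. For a parameter $q>1$, the rule is

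$$(i_{k+1},\varepsilon_{k+1})=\begin{cases}(1+(i_k\bmod n),\ \varepsilon_k^{\,q})&\text{after a hit},\\ (i_k,\ \min\{\bar\varepsilon,2\sqrt{\nu_k}\})&\text{after a miss}.\end{cases} \tag{7}$$

The matrix is updated only in follow-ups and coarse iterations. We use the product form of (3), due to Brodlie et al. [19]:

$$Z_{k+1}=Z_k+\frac{s_k}{\sqrt{\sigma_k}}\left(\frac{w_k}{\|w_k\|}-\frac{Z_k^T\widetilde y_k}{\sqrt{\sigma_k}}\right)^{T},\qquad \sigma_k=s_k^T\widetilde y_k. \tag{8}$$

Finally, we reset the matrix when $\chi(Z)=\|Z\|_F+|\det Z|^{-1}$ exceeds a bound, and then double the bound.

Several ingredients have precedents. Keeping secant directions independent is an old device [18,20]. Updating along directions scaled by a factor of $H_k$ appears in [13]. Probing signals and skipped updates at small residuals are standard in adaptive control [21]. The reset imitates the expanding truncations of stochastic approximation [22]. What is new here is the feedback rule (6)–(7), which needs no knowledge of the smoothness of $f$, together with its analysis.

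## 3. Properties of the tilted method and description of the new algorithm

### 3.1. Properties of the tilted method

**Proposition 1.** *Let $Z_k$ be nonsingular, $g_k\ne0$ and $0\le\varepsilon_k\le\bar\varepsilon$. Then*

$$-g_k^Tp_k\ge\frac{1-\bar\varepsilon}{(1+\bar\varepsilon)\operatorname{cond}Z_k}\|g_k\|\|p_k\|. \tag{9}$$

*If (1) holds, then $\sigma_k>0$, the matrix (8) satisfies $Z_{k+1}Z_{k+1}^T=U(B_k,s_k,\widetilde y_k)^{-1}$, and $|\det Z_{k+1}|=|\det Z_k|\,\alpha_k\|w_k\|/\sqrt{\sigma_k}$. If $\alpha_k=1$, then*

$$\nu_k=\|Z_k^T(y_k-B_ks_k)\|/\|h_k\|. \tag{10}$$

**Proof.** We omit the index. Inequality (9) follows from $-g^Tp=-h^Tw\ge(1-\bar\varepsilon)\|h\|^2$, $\|p\|\le(1+\bar\varepsilon)\|Z\|\|h\|$ and $\|g\|\le\|Z^{-1}\|\|h\|$.

By (1) and (2), $\sigma\ge\eta s^Ty>0$. With $V=I-s\widetilde y^T/\sigma$, formula (8) reads $Z_+=VZ+sw^T/(\sqrt\sigma\|w\|)$. Since $VZw=0$, we get

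$$Z_+Z_+^T=VHV^T+ss^T/\sigma, \tag{11}$$

which is the inverse form of (3). The determinant formula follows from $\det B_+=\det B\cdot\sigma/s^TBs$. For $\alpha=1$ we have $Z^TBs=w$, which gives (10). □

The next proposition describes the effect of a hit.

**Proposition 2.** *Let iteration $k$ be a hit, and put $t=\|Z_k^{-1}Z_{k+1}-I\|$. Then*

$$h_{k+1}=\varepsilon_k\|h_k\|(e_{i_k}+a'),\qquad\|a'\|\le\varepsilon_k+2t,$$

*and $s_{k+1}$ is parallel to $Z_{k+1}(e_{i_k}+a)$ for some $a$ with $\|a\|\le3\varepsilon_k+2t$.*

**Proof.** By (6), $Z_k^Tg_{k+1}/(\varepsilon_k\|h_k\|)$ is within $\varepsilon_k$ of $e_{i_k}$. Multiplication by $(Z_k^{-1}Z_{k+1})^T$ gives the first formula, with $\|a'\|\le\varepsilon_k+(1+\varepsilon_k)t$. Since $\varepsilon_{k+1}\le\varepsilon_k\le1/6$, (4) gives $w_{k+1}=-\varepsilon_k\|h_k\|(e_{i_k}+a)$ with

$$\|a\|\le\|a'\|+\varepsilon_k(1+\|a'\|)\le3\varepsilon_k+2t.\qquad\square$$

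### 3.2. Algorithm T-MBFGS

Choose $x_0$, a nonsingular $Z_0$, $q>1$, and $\bar\varepsilon$ as in (5). Set $i_0=1$, $\varepsilon_0=\bar\varepsilon$ and $R=2\chi(Z_0)$. For $k=0,1,\dots$, while $g_k\neq0$:

1. Compute $p_k$ by (4). Find $\alpha_k$ satisfying (1), trying $\alpha_k=1$ first, and set $x_{k+1}=x_k+\alpha_kp_k$.
2. Compute $\nu_k$, $i_{k+1}$ and $\varepsilon_{k+1}$ by (6) and (7).
3. If iteration $k$ is a follow-up or is coarse, compute $Z_{k+1}$ by (2) and (8) with an admissible $u_k$. Otherwise set $Z_{k+1}=Z_k$.
4. If $\chi(Z_{k+1})>R$, reset $Z_{k+1}=Z_0$ and double $R$.

The determinant is carried along by Proposition 1, so an iteration needs $O(n^2)$ operations. If $Z_0$ is diagonal, $Z_k$ is the only full matrix stored.

## 4. Global convergence property

**Assumption 1.** The function $f\in C^1(\mathbb R^n)$ is bounded below, and $g$ has Lipschitz constant $L$ on $\Omega=\{x:f(x)\le f(x_0)\}$.

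Under this assumption Wolfe steps exist along every descent direction [23, Lemma 3.1]. The following proof is Zoutendijk's classical argument.

**Theorem 3.** *Under Assumption 1, T-MBFGS stops at a stationary point or satisfies $\liminf\|g_k\|=0$. If in addition $\Omega$ is convex and $f$ is strongly convex on it, the iterates reach the minimizer or converge to it.*

**Proof.** By (1), $(1-c_2)|g_k^Tp_k|\le y_k^Tp_k\le L\alpha_k\|p_k\|^2$. Hence

$$f_k-f_{k+1}\ge \frac{c_1(1-c_2)(g_k^Tp_k)^2}{L\|p_k\|^2},$$

and (9) gives $\sum\|g_k\|^2/(\operatorname{cond}Z_k)^2<\infty$. If there are finitely many resets, then $\chi(Z_k)$ is bounded, and so is $\operatorname{cond}Z_k$. Otherwise $Z_k=Z_0$ infinitely often. In both cases $\liminf\|g_k\|=0$.

Under strong convexity, a subsequence of the decreasing sequence $f_k$ therefore tends to the minimum value. So does the whole sequence, and $x_k$ tends to the minimizer. □

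## 5. Local convergence property

A *modulus* is a nonnegative nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$.

**Assumption 2.** The function $f$ is continuously differentiable. There are an SPD matrix $G_*$ and a modulus $\omega$ such that, near $x^*$,

$$\|g(x)-G_*(x-x^*)\|\le\omega(\|x-x^*\|)\,\|x-x^*\|. \tag{12}$$

Since $\omega$ is arbitrary, (12) says only that $g(x^*)=0$ and that $g$ has derivative $G_*$ at this one point.

In the proofs we use the variables $G_*^{1/2}(x-x^*)$. This multiplies $Z_k$ by $G_*^{1/2}$, and $g_k$ and $u_k$ by $G_*^{-1/2}$. It leaves $h_k,w_k,\nu_k,\phi_k$ and (1) unchanged. It alters the constant $\mu$, and replaces $\omega(r)$ by $a\omega(br)$ with constants $a,b>0$. We still evaluate $\chi$ in the original variables; it is a continuous positive function of $H$. Thus we may suppose that $x^*=0$, $G_*=I$ and, near $0$,

$$\|g(x)-x\|\le\omega(\|x\|)\|x\|,\qquad \big|f(x)-f(0)-\tfrac12\|x\|^2\big|\le\tfrac12\omega(\|x\|)\|x\|^2. \tag{13}$$

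We use the potential of Byrd and Nocedal [6] and the directional error:

$$\Psi(B)=\operatorname{tr}B-\ln\det B-n,\qquad\Psi_j=\Psi(B_j),\qquad d_j=\frac{\|(B_j-I)p_j\|}{\|p_j\|}.$$

Fix $\Lambda>0$. The letters $c,C$ denote positive constants that depend only on $\Lambda$, $n$, $G_*$ and the parameters of the algorithm. The SPD matrices with $\Psi\le2\Lambda$ form a compact set, on which $\Psi(B)$ is comparable to $\|B-I\|^2$. If $\Psi_j\le2\Lambda$ and $x_j$ is near $0$, the norms of $x_j,g_j,h_j,w_j,p_j$ are therefore comparable. Choose $K\ge1$ so that $\|x_j+p_j\|\le K\|x_j\|$ in this situation. For a radius $r$, write

$$\delta=\omega(Kr).$$

Two lemmas precede the main theorem. The first concerns a single iteration and also allows $\varepsilon_j=0$.

**Lemma 4.** *Let $r$ be sufficiently small, $\Psi_j\le2\Lambda$ and $\|x_j\|\le r$.*

*(a) We have $\|x_j+p_j\|\le(\varepsilon_j\operatorname{cond}Z_j+C(d_j+\delta))\|x_j\|$. If $d_j\le c$, then $\alpha_j=1$.*

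*(b) If $\alpha_j=1$, then $\nu_j\le C(d_j+\delta)$ and $d_j\le C(\nu_j+\delta)$.*

*(c) If $\|x_{j+1}\|\le r$, the result of the update (8) satisfies*

$$\Psi(B_+)\le\Psi_j-cd_j^2+C\delta^2,\qquad\|Z_+-Z_j\|\le C(d_j+\delta), \tag{14}$$

$$\|H_+-I-Q_j(H_j-I)Q_j\|\le C\delta,\qquad Q_j=I-s_js_j^T/\|s_j\|^2. \tag{15}$$

**Proof.** We omit the index $j$.

(a) The first claim follows from (13) and the identity

$$x+p=(x-g)+\varepsilon\|h\|Z^{-T}e_i+(I-B)p.$$

Up to errors of at most $C(d+\delta)\|h\|^2$, (13) shows that $f(x+p)-f(x)$ equals $g^Tp+\frac12p^TBp$, and that $g(x+p)^Tp$ equals $g^Tp+p^TBp$. Put $t=e_i^Th/\|h\|\in[-1,1]$. Then $g^Tp=-(1-\varepsilon t)\|h\|^2$ and $p^TBp=(1-2\varepsilon t+\varepsilon^2)\|h\|^2$. Consequently

$$c_1g^Tp-\big(g^Tp+\tfrac12p^TBp\big)\ge\tfrac12(1-2c_1-\bar\varepsilon)\|h\|^2,$$

$$(g^Tp+p^TBp)-c_2g^Tp\ge(1-\bar\varepsilon)(c_2-\bar\varepsilon)\|h\|^2.$$

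Both margins are positive by (5), so the unit step satisfies (1) when $d+\delta$ is small.

(b) For a unit step, (13) gives $\|y-s\|\le C\delta\|s\|$. Now use (10).

(c) Since $f$ decreases, (13) gives $\|x_+\|\le2\|x\|$, and hence $\|y-s\|\le3\delta\|x\|$. By (1) and (9), $\|y\|\ge c\|g\|$. Thus $\|s\|\ge c\|x\|$ and $\|y-s\|\le C\delta\|s\|$. In particular, $u=y$ also satisfies a uniform angle condition.

The quantity $\psi$ is linear in $f$ and vanishes for quadratics, so (13) gives $|\psi|\le C\delta\|s\|^2$. As $s^Ty>0$, we have $|\phi|\le|\tau\psi|$. Therefore

$$\|\widetilde y-s\|\le C\delta\|s\|. \tag{16}$$

The trace and determinant of (3) give $\Psi(B_+)=\Psi(B)-\Delta(Bs)+\Delta(\widetilde y)$, where

$$\Delta(z)=t-1-\ln t+\frac{\|z-ts\|^2}{t\|s\|^2},\qquad t=\frac{s^Tz}{\|s\|^2}.$$

For $t$ in a compact subset of $(0,\infty)$, $\Delta(z)$ is comparable to $\|z-s\|^2/\|s\|^2$. This proves the first part of (14).

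For the second part, scale the pair $(s,\widetilde y)$ so that $\|s\|=1$, and put $a=Z^{-1}s$ and $b=Z^T\widetilde y$. Then $\|b-a\|\le C(d+\delta)$ and $\sigma=a^Tb\ge1/2$. The bracket in (8) equals $a/\|a\|-b/\sqrt{a^Tb}$, whose norm is at most $C\|b-a\|$.

Finally, (11) equals $I+Q(H-I)Q$ when $\widetilde y=s$. So (16) gives (15). □

The *sweep starting at $k$* consists of the iterations $k,\dots,k'-1$, where $k'-1$ is the follow-up of the $n$th hit with index at least $k$. If there are fewer than $n$ such hits, the sweep is infinite. A sweep contains at most $n+1$ follow-ups. By (7), its first $n$ hits use each column index exactly once.

**Lemma 5.** *Let $r$ be sufficiently small, $\Psi_k\le\Lambda$ and $\|x_k\|\le r$. Assume the following.*

*(H) Whenever $j\ge k$, $\Psi_j\le2\Lambda$ and $\|x_j\|\le r$, we have $\|x_{j+1}\|\le r$, and Step 4 of iteration $j$ does not reset a matrix whose potential is at most $2\Lambda$.*

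*Then the sweep starting at $k$ is finite and contains no reset. Moreover:*

*(a) $\Psi_j\le\Psi_k+C\delta^2\le2\Lambda$ and $\|x_j\|\le r$ for $k\le j\le k'$.*

*(b) If the sweep has no coarse iteration, and $d$ is the largest $d_j$ among its updating iterations, then*

$$\|B_j-I\|+\|Z_j-Z_k\|\le C(d+\delta)\qquad(k\le j\le k').$$

*(c) $\Psi_{k'}\le(1-c)\Psi_k+C\delta^2\le\Lambda$, with $0<c<1$.*

**Proof.** Suppose that $\Psi_j\le2\Lambda$ and $\|x_j\|\le r$. By Lemma 4(a),(b), a coarse iteration has $d_j\ge c$. By (14) it then lowers $\Psi$ by a fixed positive amount, since $\delta$ is small. Any other iteration either leaves $\Psi$ unchanged, or is a follow-up and raises $\Psi$ by at most $C\delta^2$. There are at most $n+1$ follow-ups. Induction with (H) now proves (a) and excludes resets. It also shows that the sweep has only finitely many coarse iterations.

If the sweep were infinite, all its late iterations would be misses that are not coarse. But a miss gives $\varepsilon_{j+1}\ge\min\{\bar\varepsilon,2\varepsilon_j\}$, and a miss with $\varepsilon_j=\bar\varepsilon$ is coarse. Hence the sweep is finite.

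(b) There are at most $n+1$ updates, so (14) gives

$$\|Z_j-Z_k\|+\|B_j-B_k\|\le C(d+\delta).$$

It remains to bound $B_k-I$. We may suppose that $d+\delta$ is small, since otherwise the bound follows from compactness. By Proposition 2, for each $i=1,\dots,n$ some follow-up $j$ has $s_j$ parallel to $Z_j(e_i+a_i)$, with $\|a_i\|\le3\bar\varepsilon+C(d+\delta)$. Since $d_j\le d$,

$$\|(B_k-I)Z_k(e_i+a_i)\|\le C(d+\delta),\qquad i=1,\dots,n.$$

By (5), the matrix with columns $a_i$ has norm at most $\frac12+C(d+\delta)\le\frac34$. So the matrix with columns $e_i+a_i$ has an inverse of norm at most $4$, and (b) follows.

(c) If the sweep has a coarse iteration, then

$$\Psi_{k'}\le\Psi_k-c+C\delta^2\le(1-c/\Lambda)\Psi_k+C\delta^2.$$

Otherwise (14) gives $\Psi_{k'}\le\Psi_k-cd^2+C\delta^2$, while (b) gives $\Psi_k\le C(d^2+\delta^2)$. In both cases the first inequality follows after changing the constants. The second holds for small $r$. □

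Each sweep thus removes a fixed fraction of the matrix error. For this reason the secant errors need only tend to zero, and no summability is required.

**Theorem 6.** *Let Assumption 2 hold, and let a nonterminating run of T-MBFGS converge to $x^*$. Then there are finitely many resets, $\alpha_k=1$ for all large $k$, $\varepsilon_k\to0$, and*

$$H_k\to G_*^{-1},\qquad\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to0.$$

*Under Assumption 2, the run reaches $x^*$ or converges to it in each of the following cases.*

*(i) The strongly convex case of Theorem 3 applies, with minimizer $x^*$. Here $Z_0$ is arbitrary.*

*(ii) The pair $(x_0,H_0)$ is sufficiently close to $(x^*,G_*^{-1})$. Here all steps are unit steps and no reset occurs.*

**Proof.** If there are finitely many resets, put $\Lambda=1+\sup\Psi_k$, which is finite. Otherwise put $\Lambda=1+\Psi_0$, and note that $R$ eventually exceeds the maximum of $\chi$ on $\{\Psi\le2\Lambda\}$. In both cases there are arbitrarily large $k$ with $\Psi_k\le\Lambda$, and (H) holds for all large $k$ with $r=\sup_{j\ge k}\|x_j\|$.

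Start at such a $k$ and apply Lemma 5 to consecutive sweeps. No further reset occurs. The corresponding values of $\delta$ tend to zero, so (c) shows that $\Psi$ tends to zero at the starting indices of the sweeps. By (a), $\Psi_j\to0$ along the whole sequence.

Thus $H_j\to I$ and $d_j\to0$. Lemma 4 gives $\alpha_j=1$ for large $j$, and $\nu_j\to0$. By (7),

$$\varepsilon_{j+1}\le\max\{\bar\varepsilon^{\,q-1}\varepsilon_j,\ 2\sqrt{\nu_j}\},$$

so $\varepsilon_j\to0$. Lemma 4(a) now yields $\|x_{j+1}\|/\|x_j\|\to0$.

Case (i) is Theorem 3. For (ii), use Lemma 4(a) with the constants belonging to $\Lambda=1$. Since $\bar\varepsilon<1/6$, we can choose a smaller $\Lambda$ and a small $r$ such that $\Psi_j\le2\Lambda$ and $\|x_j\|\le r$ imply $\alpha_j=1$ and $\|x_{j+1}\|\le\|x_j\|/2$. We can also arrange that $\chi$ varies by less than a factor of two on $\{\Psi\le2\Lambda\}$. If $\Psi_0\le\Lambda$ and $\|x_0\|\le r$, then (H) holds from $k=0$. Lemma 5 gives $\Psi_j\le2\Lambda$ for all $j$ and excludes resets, which proves (ii). □

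With more smoothness, the same algorithm has a Q-order greater than one.

**Theorem 7.** *Let a nonterminating run of T-MBFGS converge to $x^*$. Suppose that Assumption 2 holds with $\omega(r)=O(r^\gamma)$, $0<\gamma\le1$, and that*

$$q^{n+1}<2,\qquad q<1+\gamma/4.$$

*Then all late iterations are hits, so that only finitely many updates are skipped. In the norm $\|v\|_*=(v^TG_*v)^{1/2}$, the limit*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|_*}{\|x_k-x^*\|_*^{\,q}}$$

*exists and lies in $(0,\infty)$. For a Lipschitz Hessian and $n\ge2$ one may take $q=1+1/(2n+1)$.*

**Proof.** Constants may now depend on $\omega$. By Theorem 6 and its proof, we may discard finitely many iterations and suppose the following: steps are unit steps, $\|x_k\|$ decreases, and there are no resets or coarse iterations. There are infinitely many hits, because every sweep is finite.

Put $b=4/\gamma$, so that $b(q-1)<1$. At a hit, the quotient $\|g_k\|/\varepsilon_k^b$ is multiplied by at most $C\varepsilon_k^{1-b(q-1)}$. At a miss it is multiplied by at most $\|g_{k+1}\|/\|g_k\|$. Both factors tend to zero, so

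$$\|x_k\|^\gamma=o(\varepsilon_k^4). \tag{17}$$

Let $k_0<\dots<k_n$ be consecutive late hits, and put $\theta=\varepsilon_{k_n}^{\,q^{-n}}$. Misses do not decrease the tilt, so $\varepsilon_{k_{m+1}}\ge\varepsilon_{k_m}^q$. Hence $\varepsilon_{k_m}\le\theta$ for $0\le m\le n$. Apply the lemmas to the sweep starting at $k_0$, with $r=\|x_{k_0}\|$. By (17), $\delta=O(\theta^4)$.

The updates in this sweep occur at the iterations $k_m+1$ with $m<n$, and possibly at $k_0$. Each of them has $\nu_j\le\theta^2$. This is clear if $j$ is a hit. If $j=k_m+1$ is a miss, it is not coarse, so (7) gives $\sqrt{\nu_j}\le\varepsilon_{j+1}\le\varepsilon_{k_{m+1}}\le\theta$.

Lemmas 4(b) and 5(b) now show that, throughout the sweep,

$$H_j=I+O(\theta^2),\qquad Z_j=P+O(\theta^2),$$

where $P$ is the orthogonal polar factor of $Z_{k_0}$. By Proposition 2, the projectors $Q_{k_m+1}$, $m<n$, are within $O(\theta)$ of the $n$ projectors $I-Pe_ie_i^TP^T$, taken in some order. The product of the latter is zero, so the product of the former is $O(\theta)$.

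Apply (15) $n$ times. This product multiplies the matrix error on both sides, so the sweep ends with

$$\|H-I\|=O(\theta\cdot\theta^2\cdot\theta)+O(\delta)=O(\theta^4).$$

This matrix is still in use at iteration $l=k_n+1$, where $\varepsilon_l=\theta^{q^{n+1}}$. By Lemma 4(b) and $q^{n+1}<2$, we get $\nu_l=O(\theta^4)=o(\varepsilon_l^2)$. Every late hit is therefore followed by another hit.

From then on $\varepsilon_{k+1}=\varepsilon_k^q$, and $\|Z_{k+1}-Z_k\|=O(\varepsilon_k^2)$ by Lemma 4 and (17). Proposition 2 gives

$$\|h_{k+1}\|=\varepsilon_k\|h_k\|(1+O(\varepsilon_k)).$$

So $T_k=\varepsilon_k/\|h_k\|^{q-1}$ satisfies $T_{k+1}=T_k(1+O(\varepsilon_k))$. As $\sum\varepsilon_k<\infty$, it has a finite positive limit, which is also the limit of $\|h_{k+1}\|/\|h_k\|^q$. Since $\|h_k\|/\|x_k\|\to1$, the claimed limit exists.

Finally, a Lipschitz Hessian gives $\gamma=1$. For $n\ge2$ and $q=1+1/(2n+1)$, we have $q\le6/5$ and $q^{n+1}\le e^{3/5}<2$. □

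## 6. Sharp results for the method without the tilt

We return to the method analysed in [1], with $p_k=-H_kg_k$, $\alpha_k=1$ and the update (2)–(3) at every iteration. Put

$$S(\omega)=\sum_{k\ge1}\omega(k^{-k})^2.$$

**Theorem 8.** *Let $\omega$ be a modulus.*

*(a) Let $S(\omega)<\infty$ and let Assumption 2 hold. For every $\tau$ and all admissible $u_k$, the method terminates at $x^*$ or converges to it Q-superlinearly whenever $(x_0,H_0)$ is sufficiently close to $(x^*,G_*^{-1})$.*

*(b) Let $S(\omega)=\infty$, $n\ge2$, $\tau\ne0$ and $u_k=s_k$. There is a strongly convex $f\in C^2(\mathbb R^n)$, with bounded Hessian and $\|G(x)-G_*\|\le\omega(\|x-x^*\|)$, that has the following property. From some pairs arbitrarily close to $(x^*,G_*^{-1})$, the method converges to $x^*$ but not Q-superlinearly, although all its steps satisfy (1).*

The condition in (a) is weaker than the square-Dini condition $\int_0\omega(r)^2\,dr/r<\infty$. For example, $\omega(r)=(\ln\frac1r)^{-1/2}(\ln\ln\frac1r)^{-a}$ near zero has $S(\omega)<\infty$ for all $a>0$, but is square-Dini only for $a>1/2$. Part (b) makes no claim about $u_k=y_k$ or about $\tau=0$. On the functions in (b), T-MBFGS with the same $\tau$ and $u_k$ terminates or converges Q-superlinearly from every start, by Theorem 6.

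**Proof.** A shift of the summation index shows that finiteness of $S$ is unchanged when $\omega(r)$ is replaced by $a\omega(br)$. Both parts may therefore be proved in the variables of Section 5.

**(a)** Use Lemma 4 with $\Lambda=1$ and $\varepsilon_j=0$. Choose $\Lambda_0\le1$ and $r$ so small that, if $\Psi_j\le\Lambda_0$ and $\|x_j\|\le r$, the unit step satisfies (1) and $\|x_{j+1}\|\le\|x_j\|/e$. Let $\Psi_0\le\Lambda_0/2$ and $\|x_0\|\le\min\{r,1/K\}$. Let $N\le\infty$ be the first index with $\Psi_N>\Lambda_0$. For $j<N$ and $\delta_j=\omega(K\|x_j\|)$,

$$\|x_{j+1}\|\le C(d_j+\delta_j)\|x_j\|,\qquad\Psi_{j+1}\le\Psi_j-cd_j^2+C\delta_j^2. \tag{18}$$

Constants may now depend on $\omega$. Monotonicity gives $\omega(l^{-l})\le Cl^{-1/2}$. For $j\geq1$ and $l=\lfloor\sqrt j\rfloor$ we have $e^{-j}\le l^{-l}$, so $\delta_j\le C(j+1)^{-1/4}$. By (18), $\sum_{j<k}(d_j+\delta_j)^2\le C\sqrt k$ for $1\le k\le N$. The arithmetic–geometric mean inequality then gives

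$$K\|x_k\|\le(C/\sqrt k)^{k/2}\le k^{-k/5}\qquad(k_1\le k\le N),$$

with $k_1$ independent of the run. Hence

$$\sum_{j<N}\delta_j^2\le k_1\,\omega(K\|x_0\|)^2+\sum_{k\ge k_1}\min\{\omega(K\|x_0\|),\ \omega(k^{-k/5})\}^2.$$

The series $\sum\omega(k^{-k/5})^2$ converges, by comparison with the terms $l=\lfloor k/5\rfloor$ of $S(\omega)$. By dominated convergence, the right side tends to zero with $\|x_0\|$. For small $\|x_0\|$, (18) therefore forces $N=\infty$ and $\sum d_j^2<\infty$. The first inequality in (18) completes the proof.

**(b)** It suffices to treat $n=2$. In higher dimensions we add half the squared norm of the remaining variables and use block diagonal matrices.

Let $A=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. We construct $F$ with minimizer $0$ and $\nabla^2F(0)=I$, and take $f(\xi)=F(A^{-1/2}\xi)$. The choice $u=s$ for $f$ becomes $u=As$ for $F$. We first prescribe the gradients and the numbers $\psi_k$, and then realize them by disjoint bump functions. A similar interpolation is used in [16].

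Fix $\lambda\in(0,1/10]$ with $4\lambda<\min\{c_2,1-2c_1\}$. From here on $\delta\in(0,\bar\delta]$ is a free parameter, with $\bar\delta$ sufficiently small. Write $D(b)=\operatorname{diag}(1,b)$. All matrices below will have the form $D(b)+O(\delta)$ with $1\le b\le1+2\lambda$, so they lie within $1/4$ of $I$.

*Step 1: formal steps.* Given $(B,g)$, put $s=-B^{-1}g$ and choose $g_+\ne0$ and $\psi$. Set $y=g_+-g$ and

$$B_+=U\big(B,\,s,\,y+\tau\psi As/(s^TAs)\big).$$

The *defect* of this step is $\|y-s\|/\|g\|+|\psi|/\|g\|^2$. Note that $y-s=g_++(B^{-1}-I)g$. We use two kinds of step.

A *turn to $w$*, where $1\le\|w\|\le1.1$, has $\psi=0$ and $g_+=\delta^4\|g\|v$ with $\|v-Bw\|\le1/4$. Since $U(B,s,Bs)=B$, we have $B_+=B+O(\delta^4)$, continuously in $v$. By Brouwer's fixed point theorem we can choose $v$ with $v=B_+w$. The next step is then parallel to $w$.

A *push*, made when $s$ is parallel to $w$, has $g_+=\rho g$ and $\tau\psi=\kappa s^TAs$. It gives

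$$B_+=U(B,w,z),\qquad z=(1-\rho)Bw+\kappa Aw. \tag{19}$$

*Step 2: a cycle.* Start with $B=D(b)+O(\delta^4)$, where $1\le b<1+\lambda$. Turn to $w=(1,\delta)^T$ and push with $z=(1,3\delta)^T$. Solving (19) shows that both $\rho$ and $\kappa$ equal $(3-b)\delta+O(\delta^2)$. By (3), the new matrix $B'$ satisfies

$$B'_{11}=1-(3-b)\delta^2+O(\delta^4),\qquad B'_{21}=(3-b)\delta+O(\delta^3),$$

$$\det B'=b\,(1+(3-b)\delta^2)+O(\delta^4).$$

Next turn to $e_1$ and push with $z=e_1$. Now both $\rho$ and $\kappa$ equal $-(3-b)\delta+O(\delta^2)$. The resulting symmetric matrix fixes $e_1$, so it is exactly $D(b')$ for some $b'$. The determinant formula gives

$$b'=\frac{\det B'}{B'_{11}}+O(\delta^4)=b+2b(3-b)\delta^2+O(\delta^4)\in[b+3\delta^2,\ b+5\delta^2]. \tag{20}$$

Each gradient produced in the cycle is parallel to $e_1+O(\delta)$. The step leaving it therefore has defect $O(\delta)$. This includes a turn, with parameter at most $\delta$, made after the cycle.

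*Step 3: a slow step.* Start with $B=D(b)$, where $1+\lambda\le b\le1+2\lambda$. Turn to $e_2$ and push with $\kappa=0$ and $\rho=1-1/b\in[\lambda/2,2\lambda]$. The push has defect $O(\delta^4)$ and produces the matrix $I+O(\delta^4)$. A subsequent turn also has defect $O(\delta^4)$.

*Step 4: the whole sequence.* Let $\bar\delta\ge\delta_1\ge\delta_2\ge\cdots$ be positive numbers tending to zero, with $\sum\delta_j^2=\infty$. Start from $B_0=I$ and $g_0=e_1$. Stage $j$ uses $\delta=\delta_j$ and begins with a matrix $D(b)$. If $b<1+\lambda$, the stage is one cycle. Otherwise it consists of Step 3, followed by a cycle with $b=1$. By (20), $b$ never exceeds $1+2\lambda$, and Step 3 occurs infinitely often.

A stage has at most six steps, each with $\delta_j^5\le\|g_+\|/\|g\|\le2\lambda$. Suppose that $g_k$ is produced in stage $j$, counting $g_0$ in stage 1. Then $\|g_k\|\ge\delta_j^{30j}$, and all steps from $k$ onward have defect at most $C\delta_j$.

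*Step 5: interpolation.* Define

$$x_k=-\sum_{l\ge k}s_l,\qquad \xi_k=g_k-x_k=-\sum_{l\ge k}(y_l-s_l),\qquad m_k=\frac12\sum_{l\ge k}\big[\psi_l-(\xi_l+\xi_{l+1})^Ts_l\big].$$

Since $\|g_{l+1}\|\le\|g_l\|/5$, we have $\|\xi_k\|\le C\delta_j\|g_k\|$ and $|m_k|\le C\delta_j\|g_k\|^2$. Let $\zeta$ be smooth, equal to one near $0$, and supported in the disc of radius $1/4$. Put

$$F(x)=\frac12\|x\|^2+\sum_k\zeta\Big(\frac{x-x_k}{\|g_k\|}\Big)\big(m_k+\xi_k^T(x-x_k)\big).$$

The $k$th summand is supported in the annulus $\frac12\|g_k\|\le\|x\|\le\frac32\|g_k\|$, and these annuli are disjoint. Its derivatives of order $i=0,1,2$ are bounded by $C_1\delta_j\|g_k\|^{2-i}$, where $C_1$ does not depend on the sequence $(\delta_j)$. So $F\in C^2$ and $\nabla^2F(0)=I$, and $\|\nabla^2F-I\|\le1/2$ if $\bar\delta$ is small.

By construction, $x_{k+1}=x_k+s_k$, $\nabla F(x_k)=g_k$, and $F$ produces the prescribed $\psi_k$. Since the defects are small, $\phi_k=\tau\psi_k$. The sequence is thus a run of the method. Its steps satisfy (1), because $|g_{k+1}^Ts_k|\le4\lambda|g_k^Ts_k|$ and

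$$F(x_{k+1})-F(x_k)=\tfrac12\big[(g_k+g_{k+1})^Ts_k-\psi_k\big].$$

As $\|x_k\|/\|g_k\|\to1$, the slow steps give $\limsup\|x_{k+1}\|/\|x_k\|\ge\lambda/2$. Immediately after the slow steps, $(x_k,H_k)$ tends to $(0,I)$. These pairs are the required starting pairs.

*Step 6: the modulus.* On the $k$th annulus we have $\|x\|\ge\delta_j^{31j}$. It remains to choose $(\delta_j)$ with $C_1\delta_j\le\omega(\delta_j^{31j})$. Put

$$a_i=\min\{\bar\delta,\ \omega((31i)^{-31i})/C_1\}.$$

This sequence is nonincreasing and tends to zero, and $\sum a_i^2=\infty$. The sum still diverges when restricted to $J=\{i:a_i\ge1/i\}$. Let $\delta_j=a_i$, where $i$ is the least element of $J$ with $i\ge j$. Then $(\delta_j)$ has the properties required in Step 4, and

$$\omega(\delta_j^{31j})\ge\omega(i^{-31i})\ge C_1a_i=C_1\delta_j.\qquad\square$$

## 7. Conclusion

For $n\ge2$, the local theorem of Biglari, Hassan and Leong holds for all admissible correction vectors exactly when $\sum\omega(k^{-k})^2<\infty$. An adaptive tilt of the search direction, with skipping and resetting, removes this restriction. A positive definite derivative of the gradient at the limit point is then enough for Q-superlinear convergence and for $H_k\to G_*^{-1}$. Under the original Lipschitz hypothesis, a suitable parameter gives Q-order $1+1/(2n+1)$.

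These results are asymptotic and assume exact arithmetic, and their constants depend on $n$. No numerical experiments are reported, and we do not claim that the tilt helps at moderate accuracy.
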